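# Exact frequency analysis of chattering in power-law feedback loops

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the describing function method is proved to predict all limit cycles of a class of feedback loops with one nonlinearity $|y|^\alpha\operatorname{sgn}y$, $0<\alpha<1$. The plant has any order, any delay, no zeros, and real nonpositive poles of which at most one is zero. The relay $\alpha=0$ is included for plants of order at least two. The limit cycles correspond one-to-one to the solutions of the harmonic balance equation, and every solution converges to zero or to one of them. When harmonic balance is solvable, the slowest cycle is orbitally asymptotically stable and attracts all initial states outside a meagre set, while the origin and all other cycles are unstable. The phase and gain errors of harmonic balance have bounds independent of the plant.

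## 1. Introduction

The describing function is a standard tool for predicting chattering in sliding mode algorithms, and it underlies relay autotuning. It discards all higher harmonics, and it can predict cycles that do not exist even for strongly low-pass plants [1].

In [2], Wang and Lin replaced the switching term of the sliding mode differentiator by a continuous power law. They used the describing function of that law to argue that chattering is restrained. In [3], the same method was used to predict that power-law controllers chatter when an actuator is present. Both analyses are approximate. They leave open whether the predicted oscillation exists, whether it is unique, and whether solutions approach it.

The classical error bounds for harmonic balance [4] use slope restrictions, which a power law violates. For relays, symmetric cycles can be located by Tsypkin's method [5]. Global results are known for first-order delay equations [6], a third-order system [7] and a special class of step responses [8], and they can be certified numerically for individual plants [9]. In [10], periodic orbits were excluded for a relay loop with a first-order actuator.

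In [11, 12], a Poincaré–Bendixson theorem was proved for continuously differentiable monotone cyclic systems. It does not count the periodic orbits. Uniqueness of the slow oscillation is known for classes of scalar delay equations [13, 14]. We know of no earlier count and global convergence theorem for the loops considered here at arbitrary order, even for the relay.

In this paper, these questions are settled for one power-law element in feedback with real stable lags, a delay and at most one integrator. A power law and a real lag preserve the same order on log-concave half-waves. This gives the loop an exact phase characteristic, which is monotone in frequency. Comparison with the associated periodic waves then gives a family of Lyapunov functionals. Loops with two parallel nonlinearities, including the full differentiator of [2], are not covered.

Several tools have earlier sources. Sign counting comes from [11, 12], and phase-plane comparison from [13]. Lemma 2(a) and (b) belong to the theory of cyclic variation diminution [15]. The scaling argument in Lemma 4 follows an idea used in [16]. Averaged intersection numbers appear in [17], and families of orbits obtained by varying a delay appear in [18].

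Section 2 gives preliminaries, and Section 3 states the problem. Section 4 classifies the limit cycles, Section 5 treats their stability, and Section 6 bounds the error of harmonic balance. Examples and conclusions follow in Sections 7 and 8.

## 2. Preliminaries

Fix $n\ge1$ and $a=(a_1,\dots,a_n)\in[0,\infty)^n$, and write $D=d/dt$.

**Definition 1:** For a finite sequence, $S(\cdot)$ is the number of sign changes after zeros are deleted. For a continuous function $z$, $S[z;I]$ is the supremum of $S(z(s_0),\dots,z(s_m))$ over increasing points of $I$.

A *dip* of $z$ is a compact interval without zeros of $z$ on which $e^{a_1t}|z(t)|$ is somewhere smaller than at both endpoints. The largest number of disjoint dips in $I$ is $\delta[z;I]$.

Both $S$ and $\delta$ are lower semicontinuous under uniform convergence.

**Lemma 1:** Let $z_0,\dots,z_n$ be continuous on $I=[t_0,t_1]$ and nonzero at $t_0$. For $1\le j\le n$, suppose that $z_{j-1}$ is absolutely continuous and that $(D+a_j)z_{j-1}$ almost everywhere vanishes or has the sign of $z_j$. Then

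$$S[z_0;I]+S(z_0(t_1),\dots,z_n(t_1))+2\delta[z_0;I]\le S[z_n;I]+S(z_0(t_0),\dots,z_n(t_0)).\tag{1}$$

**Proof:** Put $f=e^{a_jt}z_{j-1}$ and $g=z_j$, and suppose $S[g;I]<\infty$. Let $\epsilon_g=(-1)^{S[g;I]}\operatorname{sgn}g(t_0)$ be the last nonzero sign of $g$.

Take points $t_0=s_0<\dots<s_m$ where $f\ne0$. Suppose they exhibit $p$ sign changes and $q$ disjoint dips of $z_0$, with $q=0$ if $j>1$. The sequence $0,f(s_0),\dots,f(s_m),0$ changes direction at least $p+1+2q$ times. Each nonzero increment of $f$ has the sign of $g$ at an intermediate point. Therefore

$$p+1+2q\le S(f(t_0),g(t_0))+S[g;I]+S(\epsilon_g,-f(s_m)).$$

Thus $S[f;I]$ is finite. For $p=S[f;I]$, the last term equals $1-S(\epsilon_f,\epsilon_g)$. Summing over $j$ gives (1), because every nonzero $z_j(t_1)$ has the sign $\epsilon_{z_j}$. ∎

**Definition 2:** An *arc* is a function $f$ with a specified start $c_f\in\mathbb R$ such that $f(t+\pi)=-f(t)$, $f(c_f)=0$, and $f$ is positive and log-concave on $(c_f,c_f+\pi)$. Jumps at the endpoints are allowed.

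Its *slope* $\sigma_f$ equals $\dot f/f$ on this interval, $+\infty$ to the left, and $-\infty$ to the right. We write $f\preceq g$ if $\sigma_f\le\sigma_g$ almost everywhere. The translate $f^\tau=f(\cdot-\tau)$ starts at $c_f+\tau$.

Slopes are nonincreasing, so $f\preceq f^\tau$ for $\tau\ge0$. The relation $f\preceq g$ implies $c_f\le c_g$, and it always holds when $c_g\ge c_f+\pi$. Comparing slopes on the two sides of $c_g$ gives

$$f\preceq g\preceq f^\pi\iff 0\le c_g-c_f\le\pi\ \text{ and }\ g/f\text{ is nondecreasing on }(c_f,c_f+\pi).\tag{2}$$

For $b\ge0$, the inverse of $D+b$ on antiperiodic functions is

$$R_bf(t)=\frac1{1+e^{-b\pi}}\int_0^\pi e^{-bs}f(t-s)\,ds.\tag{3}$$

**Lemma 2:** Let $f$ and $g$ be arcs.

(a) $R_bf$ is a continuous, strictly log-concave arc with simple zeros, starting in $(c_f,c_f+\pi)$.

(b) If $f\preceq g$, then $R_bf\preceq R_bg$. Their starts differ unless $\sigma_f=\sigma_g$.

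(c) If also $f,g$ are continuous and $c_f<c_g$, then $(R_bf)^\varepsilon\preceq R_bg$ for some $\varepsilon>0$.

(d) If $0\le\hat b<b$, then $R_bf\preceq R_{\hat b}f$, and their starts differ.

**Proof:** Write $\tilde f=R_bf$ and $\tilde g=R_bg$. On $(c_f,c_f+\pi)$, the function $e^{bt}\tilde f$ has positive derivative and opposite signs at the ends. Its unique zero is taken as $c_{\tilde f}$.

Suppose first that $f\preceq g\preceq f^\pi$ and that $g/f$ is not constant. The Wronskian of $\tilde f,\tilde g$ is

$$W=\tilde fg-f\tilde g=\frac1{1+e^{-b\pi}}\int_0^\pi e^{-bs}\big[f(t-s)g(t)-f(t)g(t-s)\big]ds.\tag{4}$$

By (2) and antiperiodicity, the integrand is nonnegative, and $W(t)>0$ whenever $(f(t),g(t))\ne0$. Hence $\tilde g/\tilde f$ increases strictly between zeros of $\tilde f$, and $\tilde g(c_{\tilde f})<0$. Since $-\pi<c_{\tilde g}-c_{\tilde f}<2\pi$, this gives $0<c_{\tilde g}-c_{\tilde f}<\pi$.

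Taking $g=f^\tau$, $0<\tau<\pi$, proves (a). Then (2) proves (b) whenever $f\preceq g\preceq f^\pi$, the case of a constant ratio being immediate. In general, the arcs with slopes $\min(\sigma_g,\sigma_{f^{m\pi}})$, $m=0,1,\dots$, join $f$ to $g$ in finitely many such steps.

For (c), take $0<\tau<\min(\pi,c_g-c_f)$. By (b), we may replace $g$ by an arc with slope $\min(\sigma_g,\sigma_{f^\tau})$. This arc starts at $c_f+\tau$. It is continuous, because its ratio to $f^\tau$ is constant near the start and nonincreasing. Now $\tilde f,\tilde g$ are $C^1$ and $W>0$ everywhere. This remains true after a small translation of $\tilde f$, and (2) applies.

For (d), put $h=R_bR_{\hat b}f$. Then $\tilde f=\dot h+\hat bh$ and $R_{\hat b}f=\tilde f+(b-\hat b)h$. By (a), $\tilde f/h$ decreases from $+\infty$ to $-\infty$ between zeros of $h$. Thus $R_{\hat b}f/\tilde f$ increases from $-\infty$ to $+\infty$ between zeros of $\tilde f$. Both starts lie in $(c_f,c_f+\pi)$, so (2) gives (d). ∎

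**Remark 1:** Log-concave probability densities on $[0,\pi]$ are unimodal, and weak limits of unimodal distributions are unimodal. Such a limit has connected support and at most one atom.

## 3. Problem statement of the power-law feedback loop

### 3.1 The loop and its solutions

Let $k>0$, $\theta\ge0$ and $0\le\alpha<1$, with $n\ge2$ if $\alpha=0$. We consider

$$P(D)y(t)=-k\phi(y(t-\theta)),\qquad P(s)=\prod_{j=1}^n(s+a_j),\qquad \phi(y)=|y|^\alpha\operatorname{sgn}y,\tag{5}$$

where $\phi(0)=0$. The *stages* of $y$ are

$$y_0=y,\qquad y_j=(D+a_j)y_{j-1}\quad(1\le j<n),\qquad y_n(t)=-y(t-\theta).\tag{6}$$

A solution satisfies $(D+a_n)y_{n-1}=k\phi(y_n)$ almost everywhere, with $y_{n-1}$ absolutely continuous. In particular, $y\in C^1[0,\infty)$.

The *state* at time $t$ consists of $y|_{[t-\theta,t]}$ and $y_1(t),\dots,y_{n-1}(t)$. It belongs to $C[-\theta,0]\times\mathbb R^{n-1}$, and it is *positive* if all its entries are strictly positive.

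For $\theta>0$, solutions exist and are unique by the method of steps. For $\theta=0$, they exist by the theorems of Peano and Filippov. Filippov solutions satisfy (5), since all derivatives vanish almost everywhere on $\{y=0\}$.

Take uniformly bounded solutions $y^{[m]}$ and times $t_m\to\infty$. A subsequence of $y^{[m]}(\cdot+t_m)$ converges locally uniformly, together with its stages and first derivative. The limit is called a *limit solution*, and a limit solution *of $y$* if every $y^{[m]}=y$. It satisfies (5) on $\mathbb R$, except that for a delayed relay $\phi(0)$ may take any value in $[-1,1]$.

**Assumption 1:** At most one $a_j$ is zero.

This assumption is used only where it is stated.

**Lemma 3:** (a) Under Assumption 1, solutions are bounded, uniformly over bounded sets of initial states.

(b) For $\theta=0$, solutions are unique in both time directions while the state is nonzero.

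**Proof:** (a) If all $a_j>0$, then $|y(t)|\le C+C\sup_{s\le t}|y(s)|^\alpha$, which suffices.

With one integrator, $\dot y$ is a decaying term minus the convolution of $\phi(y(\cdot-\theta))$ with a finite positive measure. Suppose $|y|$ first reaches a large level $m$ at time $t$, say $y(t)=m$. Until then $|\dot y|\le Cm^\alpha$. So $y\ge m/2$ during a preceding interval of length at least $cm^{1-\alpha}$. For large $m$ this forces $\dot y(t)<0$, a contradiction. Bounds on $y$ and $P(D)y$ also bound the intermediate derivatives.

(b) Two solutions with the same nonzero state at time zero have the same leading term $ct^q$, with $c\neq0$ and $q<n$. Thus $|\phi(y)-\phi(\hat y)|\le C|t|^{-q}|y-\hat y|$ near zero. Let $E$ be the essential supremum of the left side on a one-sided interval of length $\varepsilon$. Integrating (5) gives $|y-\hat y|\le C|t|^nE$. Hence $E\le C\varepsilon E$, and $E=0$ for small $\varepsilon$. ∎

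### 3.2 Prediction by the describing function

Let $G(s)=ke^{-\theta s}/P(s)$. As in [2], the describing function of $\phi$ is $\Omega A^{\alpha-1}$, where $\Omega=\frac2\pi\int_0^\pi\sin^{1+\alpha}t\,dt$. Harmonic balance requires

$$\Psi(\omega):=\theta\omega+\sum_j\operatorname{arccot}(a_j/\omega)=(2l-1)\pi,\qquad A^{1-\alpha}=\Omega|G(i\omega)|.\tag{7}$$

Under Assumption 1, there is exactly one solution for each index in

$$\Lambda=\begin{cases}\{1,2,\dots\},&\theta>0,\\ \{l\ge1:4l-2<n\},&\theta=0,\end{cases}\tag{8}$$

and there are no others.

## 4. Limit cycles of the power-law feedback loop

### 4.1 Exact frequency response

For $b\in[0,\infty)^n$, put $T_b=R_{b_1}\cdots R_{b_n}\phi$. The map $\phi$ keeps the start of an arc and multiplies its finite slope by $\alpha$. Hence $T_b$ preserves arcs and their order.

**Theorem 1:** There is exactly one pair consisting of an arc $U_b$ starting at zero and a number $\beta(b)$ such that

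$$T_bU_b=U_b^{\beta(b)}.\tag{9}$$

Both depend continuously on $b$, with $U_b$ continuous in $C^1$. The function $\beta$ decreases strictly in each $b_j$, satisfies $\beta(0)=n\pi/2$, and obeys

$$\Big|\beta(b)-\sum_j\operatorname{arccot}b_j\Big|\le\gamma:=\arcsin\frac{1-\alpha}{1+\alpha}.\tag{10}$$

**Proof:** *Existence.* Taking logarithms identifies arcs, up to translation and positive scaling, with concave functions on $(0,\pi)$ that vanish at $\pi/2$. These form a closed convex set under locally uniform convergence. This convergence implies $L^1$ convergence of the arcs, so the map induced by $R_b$ is continuous, jointly with the scalar $b$.

For bounded $b$, its range is relatively compact. Indeed, normalize a sequence of inputs as probability densities on $[0,\pi]$, and pass to a weak limit $\nu$ and a limit of $b$. The outputs converge in $L^1$ to

$$e^{-bt}\Big(\int_{[0,t]}e^{bs}d\nu-\frac1{1+e^{b\pi}}\int_{[0,\pi]}e^{bs}d\nu\Big).$$

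By Remark 1, this function has at most one zero in $(0,\pi)$. Along a subsequence, the logarithms of the translated outputs therefore have a finite limit almost everywhere. Concavity makes the convergence locally uniform.

The Schauder–Tychonoff theorem now gives $T_bf=\lambda f^\beta$ for some arc $f$ starting at zero and some $\lambda>0$. Then $U=\lambda^{1/(1-\alpha)}f$ satisfies (9).

*Comparison.* Every arc $f$ lies between $U^{c_f-\pi}$ and $U^{c_f+\pi}$. Thus

$$|c_{T_b^mf}-c_f-m\beta|\le\pi\qquad(m\ge1).\tag{11}$$

This determines $\beta$. By iteration, $f^\tau\preceq T_b^mf$ implies $\tau\le m\beta$, and the reverse order implies the reverse inequality.

We also have a strict comparison: if $f\preceq g$ are continuous and $c_f<c_g$, then $(T_bf)^\varepsilon\preceq T_bg$ for some $\varepsilon>0$. For $\alpha>0$ this follows from Lemma 2(c). For $\alpha=0$, $\phi(f)$ and $\phi(g)$ are translates of one square wave.

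*Uniqueness and continuity.* Uniqueness is immediate for $\alpha=0$. For $\alpha>0$, let $U,\hat U$ satisfy (9), and take the largest $\tau$ with $U^\tau\preceq\hat U$. If their slopes differ, Lemma 2(b) and (9) show that their starts differ. Strict comparison then contradicts maximality. Thus $\hat U$ is a multiple of $U$, and the factor is one because $\alpha<1$.

Compactness and uniqueness give continuity in $b$. The output of each factor $R_{b_j}$ varies continuously in the uniform norm. So does the input of $R_{b_1}$, since $n\ge2$ or $\alpha>0$. This gives continuity in $C^1$.

*Monotonicity.* Let $\hat b$ be obtained by decreasing one coordinate of $b$. The factors $R_{b_j}$ commute, so Lemma 2(d) gives $T_bf\preceq T_{\hat b}f$, with different starts. Therefore

$$U_b^{2\beta(b)+\varepsilon}\preceq T_bT_{\hat b}U_b\preceq T_{\hat b}^2U_b,$$

and $\beta(\hat b)>\beta(b)$.

The map $R_0$ preserves symmetry about the midpoint of an arc and adds $\pi/2$ to the start of a symmetric arc. Hence (11) gives $\beta(0)=n\pi/2$.

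*Phase bound.* Let $f=\sin$, so that $\phi(f)$ has slope $\alpha\cot t$. We have $|\operatorname{arccot}(\alpha\cot t)-t|\le\gamma$ on $(0,\pi)$. This is clear for $\alpha=0$, and otherwise it follows from

$$\frac{(1-\alpha)|x|}{1+\alpha x^2}\le\frac{1-\alpha}{2\sqrt\alpha}=\tan\gamma.$$

Thus $f^{-\gamma}\preceq\phi(f)\preceq f^\gamma$. Each $R_{b_j}$ delays a sinusoid by $\operatorname{arccot}b_j$, and comparison gives (10). ∎

Put $r=n/(1-\alpha)$ and define

$$Y_\omega(t)=k^{1/(1-\alpha)}\omega^{-r}U_{a/\omega}(\omega t),\qquad M(\omega)=\max Y_\omega,\qquad \Phi(\omega)=\theta\omega+\beta(a/\omega).\tag{12}$$

Writing $Y=Y_\omega$, we obtain from (9)

$$P(D)Y(t)=-k\phi(Y(t-\theta+d)),\qquad d=\frac{\Phi(\omega)-\pi}{\omega}.\tag{13}$$

Thus $Y$ solves (5) exactly when $\Phi(\omega)=(2l-1)\pi$ for some $l\ge1$. We then call it a *cycle of index $l$*.

For every $\omega$, define the stages of $Y$ by (6), but with $Y_n(t)=-Y(t-\theta+d)$. By Lemma 2(a), each stage is strictly monotone between its minimum and maximum. Also, $\dot Y$ vanishes only at the extrema of $Y$. The phase lags from $Y_j$ to $Y_{j-1}$ lie in $(0,\pi)$ and sum to $\beta$.

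**Lemma 4:** The amplitude $M$ is continuous and strictly decreasing. As $\omega\to\infty$, the stages and first derivative of $Y_\omega$ tend uniformly to zero. Moreover,

$$M(0+)\ge M_0:=G(0)^{1/(1-\alpha)},$$

where $M_0=\infty$ if $P(0)=0$.

**Proof:** Let $Y=Y_\omega$ and $\hat Y=Y_{\hat\omega}$, with $M(\hat\omega)\ge M(\omega)$. Give them independent uniform phases. For $0\le\rho<1$, let $Z(\rho)$ be the upper limit, as $R\to\infty$, of the mean of $S[Y-\rho\hat Y;[0,R]]/R$.

Almost everywhere, $\phi(Y_n)-\rho\phi(\hat Y_n)$ has the sign of $Y_n-\rho^{1/\alpha}\hat Y_n$, where $\rho^{1/\alpha}=0$ for the relay. Lemma 1 gives $Z(\rho)\le Z(\rho^{1/\alpha})$. The zeros of $Y$ are simple, so $Z(\rho)=\omega/\pi$ for small $\rho$. Iteration gives $Z(\rho)\le\omega/\pi$ for all $\rho<1$.

On the other hand, there is a sign change between consecutive extrema of $\hat Y$ whenever $|Y|<\rho M(\hat\omega)$ at both. The probability of this tends to one as $\rho\to1$. Thus $\hat\omega\le\omega$, which proves strict monotonicity.

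The high-frequency limits follow from (12), since $r>\max(1,n-1)$.

For low frequencies, use $L^1$ norms over a half-period, and put $b=a/\omega$ and $u=\phi(U_b)/\|\phi(U_b)\|_1$. Then

$$M^{1-\alpha}\ge\frac{\|Y\|_1}{\|\phi(Y)\|_1}=k\omega^{-n}\|R_{b_1}\cdots R_{b_n}u\|_1.\tag{14}$$

Along a sequence $\omega\to0$, $u$ converges weakly to an antiperiodic measure $\nu$. By Remark 1, no mass cancels at the endpoints, so $\nu$ has norm one. For $a_j>0$, the operators $b_jR_{b_j}$ are approximate identities.

If $P(0)>0$, weak lower semicontinuity shows that the right side of (14) has lower limit at least $G(0)$. With $n_0\ge1$ integrators, it is at least $c\,\omega^{-n_0}$, because $R_0^{n_0}\nu\ne0$. ∎

### 4.2 A family of Lyapunov functionals

Differences of solutions and waves are taken stage by stage. Define

$$V(z,t)=S(z_0(t),\dots,z_n(t))+S[z_0;[t-\theta,t]].$$

Two successive stages with phase lag $\lambda\in[0,\pi]$ have opposite signs for a fraction $\lambda/\pi$ of the time. Consequently,

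$$\text{the mean of }V(Y_\omega,t)\text{ over a period is }\Phi(\omega)/\pi.\tag{15}$$

Let $\bar V_\omega(y,t)$, $\bar S_\omega[I]$ and $\bar\delta_\omega[I]$ be the means of $V$, $S$ and $\delta$ for $z=y-Y_\omega(\cdot+\tau)$, with $\tau$ uniform over a period. By Fatou's lemma, these means are lower semicontinuous.

Call $\omega$ *regular* for $y$ if $\dot y\ne0$ whenever $|y|=M(\omega)$, the initial history being excluded. By Sard's theorem and Lemma 4, a dense set of frequencies is regular for any given countable family of $C^1$ functions.

**Lemma 5:** If $\omega$ is regular for a solution $y$, then $\bar V_\omega(y,t)$ is finite for $t\ge\theta$, and

$$\bar V_\omega(y,t_1)+2\bar\delta_\omega[t_0,t_1]\le\bar V_\omega(y,t_0)\qquad(0\le t_0\le t_1).\tag{16}$$

For $t\ge\theta$, $\bar V_\omega(\cdot,t)$ is continuous at $y$ under convergence of the stages at $t$ together with $C^1$ convergence on $[t-\theta,t]$.

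**Proof:** Let $v_\pm(c)$ be the velocities of $Y_\omega$ at level $c$ on its rising and falling branches. On either branch, the equation $y(t)=Y_\omega(t+\tau)$ defines $\tau$ as a function of $t$, with derivative $\dot y/v_\pm(y)-1$. For almost every $\tau$, all intersections are simple and avoid the extrema. The area formula gives, for compact $I\subset[0,\infty)$,

$$\bar S_\omega[I]=\frac\omega{2\pi}\sum_\pm\int_{\{t\in I:\,|y|<M\}}\Big|\frac{\dot y}{v_\pm(y)}-1\Big|\,dt.\tag{17}$$

By regularity, $y$ visits a thin band near $\pm M$ in finitely many monotone passages. Also, $1/|v_\pm|$ is integrable. The contribution of this band tends to zero with its width, uniformly under small $C^1$ perturbations. Thus (17) is finite and continuous. The other term of $\bar V_\omega$ is continuous by dominated convergence, since at a fixed time all $z_j$ are nonzero for almost every $\tau$.

Now apply Lemma 1 to $z$. By (13), $z_n(t)$ is the negative of the difference with phase $\tau+d$, evaluated at $t-\theta$. The shift $d$ disappears on averaging. The first term on the right of (1) therefore has mean $\bar S_\omega[t_0-\theta,t_1-\theta]$. Since $z(t_0)\ne0$ for almost every $\tau$,

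$$\bar S_\omega[t_0-\theta,t_1-\theta]+\bar S_\omega[t_1-\theta,t_1]\le\bar S_\omega[t_0-\theta,t_0]+\bar S_\omega[t_0,t_1].$$

Combining the two inequalities and cancelling the finite term $\bar S_\omega[t_0,t_1]$ proves (16). ∎

**Lemma 6:** Let $w$ be a limit solution. Suppose that, for a dense set of $\omega$, none of the functions $w-Y_\omega(\cdot+\tau)$ has a dip. Then $w$ is zero or a translate of a cycle. This applies to every limit solution of a bounded solution.

**Proof:** Dips persist under perturbation, so there are none for any $\omega$. Let $\Gamma_\omega$ be the closed curve $(Y_\omega,\dot Y_\omega)$. Its interior lies between the graphs of $v_-$ and $v_+$.

*The curve $(w,\dot w)$ cannot have points strictly on both sides of $\Gamma_\omega$.* Having such points is an open condition on $\omega$, so it suffices to treat frequencies regular for $w$. All contacts then occur in the open set $\{|w|<M,\ \dot w\ne0\}$. If the curve changes sides, it does so within one component of this set.

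On that component, write $w(t)=Y_\omega(t+\tau(t))$, using the branch that moves in the direction of $w$. Then $\dot\tau$ is negative inside $\Gamma_\omega$ and positive outside. Hence, on some compact interval, $\tau$ attains a maximum or minimum $\tau_*$ at an interior point and at neither endpoint. Shrink the interval so that $\tau$ stays close to $\tau_*$.

Choose a constant $\tau_1$ just beyond $\tau_*$. The difference $w-Y_\omega(\cdot+\tau_1)$ has no zero on the interval. As $\tau_1\to\tau_*$, it tends to zero at the interior point but not at the endpoints. This is a dip, a contradiction.

*A nonzero $w$ lies on one $\Gamma_\omega$.* Some point of $(w,\dot w)$ is outside $\Gamma_\omega$ for large $\omega$.

Next, $w$ has a critical point. Otherwise it would be monotone with a nonzero limit at one end, whereas zero is the only equilibrium. Also, $|w(t)|<M_0$ for all $t$. To see this when $P(0)>0$, express $w$ as the convolution of its input with the positive impulse response. This gives $\sup|w|\le M_0$. Equality at a point forces the input, and hence $w$, to be constant with the same sign throughout the distant past, contrary to negative feedback.

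By Lemma 4, the critical point lies inside $\Gamma_\omega$ for small $\omega$. The frequencies having an inside point and those having an outside point thus form disjoint nonempty open sets. Some $\omega$ belongs to neither, and then $(w,\dot w)$ lies on $\Gamma_\omega$.

Consequently $w$ follows the branches of $Y_\omega$, possibly pausing at the extrema. A pause would produce a dip against a slightly smaller wave whose extremum is placed inside the pause. So $w$ is a translate of $Y_\omega$. Its zeros are isolated, so it satisfies (5) and is a cycle.

Finally, suppose $w=\lim y(\cdot+t_m)$, and let $\omega$ be regular for $y$. A dip for $w$ would recur near each large $t_m$, for a set of phases of fixed positive measure. Then $\bar\delta_\omega[\theta,t]$ would be unbounded, contrary to Lemma 5. ∎

### 4.3 Classification and global convergence

**Theorem 2:** Under Assumption 1, loop (5) has exactly one cycle $C_l$ of each index $l\in\Lambda$, and no other nonzero periodic orbit. Its frequency $\omega_l$ solves $\Phi(\omega_l)=(2l-1)\pi$. The frequencies increase strictly with $l$, and the amplitudes decrease strictly. The state of every solution converges to zero or to one of these orbits.

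**Proof:** If $P(s)=s$ and $\theta=0$, then $\Phi=\pi/2$ and there are no cycles. Otherwise, Theorem 1 shows that $\Phi$ is continuous and strictly increasing. Its limit at infinity is $\infty$ for $\theta>0$ and $n\pi/2$ for $\theta=0$.

For small $\omega$, (10) gives $\Phi<\pi$, except possibly for a relay with an integrator. In that case, the response to a square wave, multiplied by the product of the positive $b_j$, converges uniformly to the triangular wave starting at $\pi/2$. Since $0<\beta\le\pi+o(1)$, we get $\Phi(0+)=\pi/2$.

Thus $\Phi$ takes the value $(2l-1)\pi$ exactly once for $l\in\Lambda$, and never otherwise. Lemma 4 orders the amplitudes.

By Lemmas 3 and 6, the limit set of any solution lies in the union of the origin and these cycles. The cycles are disjoint, by uniqueness of solutions, and can accumulate only at the origin. The limit set is compact and connected, so it lies in a single one of these sets. A periodic solution is its own limit solution, which completes the classification. ∎

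## 5. Stability analysis of the limit cycles

Throughout this section, $\theta>0$ or $n\ge3$. Equivalently, the set $\Lambda$ in (8) is nonempty.

**Lemma 7:** Suppose a bounded solution has $V(y,t_0)=1$, all its stages are nonzero at $t_0$, and $y$ has no zero on $[t_0-\theta,t_0]$. Then every limit solution of $y$ is a cycle of index one. In particular, this holds for positive initial states.

**Proof:** By Lemma 4, $\bar V_\omega(y,t_0)=1$ for large $\omega$. For large regular $\omega$, Lemma 5 and lower semicontinuity give $\bar V_\omega(w,t)\le1$ for every limit solution $w$.

If $w=0$, then (15) gives $\Phi(\omega)\le\pi$, which is false for large $\omega$. Hence $w$ is a cycle. Letting $\omega\to\infty$ gives $V(w,t)\le1$ for all $t$, and (15) gives $l=1$. ∎

**Theorem 3:** Let Assumption 1 hold, and let $\theta>0$ or $n\ge3$.

(a) The cycle $C_1$ is orbitally asymptotically stable and attracts every positive initial state.

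(b) Outside a meagre set of initial states, every solution converges to $C_1$. For $\theta=0$, the exceptional set also has Lebesgue measure zero.

(c) The origin and all other cycles are unstable.

**Proof:** *Step 1: stability of $C_1$.* Its total phase lag is $\pi$, so its state is positive just after $Y_n$ becomes negative. Solutions depend continuously on the initial state along $C_1$, by the method of steps or by Lemma 3(b) and compactness. Lemma 7 therefore shows that $C_1$ attracts a neighborhood of itself.

Suppose it is not stable. Take solutions $y^{[m]}$ whose initial states converge to a state of $C_1$, and whose distance from $C_1$ first equals a fixed small $\varepsilon$ at times $t_m$. Then $t_m\to\infty$.

Fix $\omega$ regular for the cycle and all $y^{[m]}$. By (16), $\bar V_\omega$ has a constant value $v$ on the cycle. Lemma 5 gives $\bar V_\omega(y^{[m]},\theta)\to v$. For large $m$, the solution $y^{[m]}$ converges to $C_1$, so its functional never falls below $v$. By (16), its total mean number of dips after time $\theta$ tends to zero.

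Any limit of $y^{[m]}(\cdot+t_m)$ thus satisfies Lemma 6. But its state at time zero is at distance $\varepsilon$ from $C_1$, which is impossible for small $\varepsilon$. This proves (a).

*Step 2: ordered solutions.* For $\theta=0$, we let a solution remain at the origin once it arrives there. This makes solutions unique. A solution that then converges to $C_1$ never meets the origin, so it is the only solution from its initial state.

Suppose the initial state of $\hat y-y$ is positive. For all sufficiently small $\tau\ge0$, we claim that

$$V(\hat y-y(\cdot+\tau),t)\le1\qquad(t\ge0),\tag{18}$$

and likewise with the two solutions interchanged.

Initially the value is one. The cancellation in Lemma 5, without averaging, proves the claim whenever the difference has finitely many sign changes. For $\theta>0$, finiteness follows from (1) by steps. For $\theta=0$, accumulating zeros force the state of the difference to vanish, by Rolle's theorem. At the first such time both solutions are at the origin, by Lemma 3(b), and they stay there. This proves (18).

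*Step 3: two such solutions cannot both converge to $C_l$ with $l\ge2$.* Otherwise, take limits along a common sequence of times. For a suitable small $\tau$, (18) gives $V(z,t)\le1$ for all $t$, where $z=Y(\cdot+\sigma)-Y$, $Y=Y_{\omega_l}$ and $0<\sigma<2\pi/\omega_l$.

Each $Y_j$ has one strictly rising and one strictly falling branch per period. Hence $z_j$ has exactly one zero per half-period, depending continuously on $\sigma$. An upward zero of $z_{j-1}$ occurs where $z_j\ge0$. Thus the successive phase lags $\lambda_j(\sigma)$ lie in $[0,\pi]$ and are continuous.

Since $z_n=-z_0(\cdot-\theta)$, the sum $\theta\omega_l+\sum_j\lambda_j(\sigma)$ is an odd multiple of $\pi$, and is therefore constant. At $\sigma=\pi/\omega_l$, we have $z=-2Y$, so it equals $(2l-1)\pi$. As in (15), $V(z,t)$ has mean $2l-1$, a contradiction.

*Step 4: for $\theta=0$, two such solutions cannot both converge to zero.* On an interval where a solution is nonzero, each stage has finitely many zeros, by Rolle's theorem. Lemma 7 thus shows that a solution with $V\le1$ on such an interval cannot tend to zero.

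If both solutions reach the origin, choose $\tau$ in (18) so that their arrival times differ. Between those times, the surviving solution has $V\le1$, a contradiction.

Otherwise, put

$$N(t)=\max_{j<n}\max\{|y_j(t)|,|\hat y_j(t)|\}^{1/(r-j)}.$$

Choose $t_m$ maximizing $N$ on $[m,\infty)$, and put $N_m=N(t_m)$. Then $0<N_m\to0$. After interchanging the solutions and passing to a subsequence, we may assume that $\hat y$ attains the maximum defining $N_m$.

The rescaled functions $N_m^{-r}y(t_m+N_mt)$ and $N_m^{-r}\hat y(t_m+N_mt)$ solve (5) with $a$ replaced by $N_ma$. Their states have norm at most one for $t\ge0$. A subsequence converges to bounded solutions $\eta,\hat\eta$ of the loop with $a=0$, where $\hat\eta$ has nonzero initial state. Moreover, (18) holds for this pair with every $\tau\ge0$.

If $\eta$ and $\hat\eta$ both tend to zero, letting $\tau\to\infty$ gives $V(\hat\eta,t)\le1$, contrary to Lemma 7.

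Otherwise, choose limit solutions $w,\hat w$ of $\eta,\hat\eta$, not both zero. They satisfy $V(\hat w-w,t)\le1$ under arbitrary independent translations. By Lemma 6 and (12), each is zero or a rescaling of $U_0$. Placing them in opposite phases gives $V(Y_\omega,t)\le1$ at every phase. Its mean is $n/2>1$, again a contradiction.

*Step 5: for $\theta>0$, the initial states attracted to zero are nowhere dense.* Suppose $y$ has only simple zeros on $[0,\theta]$. By Lemma 4, $\bar V_\omega(y,\theta)$ stays bounded as $\omega\to\infty$. Convergence to zero would imply $\bar V_\omega(y,\theta)\ge\Phi(\omega)/\pi\to\infty$ along regular frequencies, so it is excluded.

If the initial history also has finitely many zeros, this property of $y$ persists for nearby initial states, by continuous dependence in $C^1[0,\theta]$. It remains to show that such states are dense.

Approximate the history by a nonzero polynomial. Changing only $y(0)$ by $c$ adds $ce^{-a_1t}$ on $[0,\theta]$. By Sard's theorem, an arbitrarily small $c$ makes all zeros simple and $y(\theta)\ne0$. Join the history to the new value by a polynomial on a very short interval. This changes the solution only slightly and only near $\theta$, so it creates no zeros.

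*Step 6: conclusion.* By Steps 3 and 4, each set of initial states considered there contains no two states with positive difference. The same holds for its closure. That closure meets every line in the direction $(1,\dots,1)$ at most once. It is therefore nowhere dense, and for $\theta=0$ it is null by Fubini's theorem.

Together with Step 5 and Theorem 2, this proves (b). By Baire's theorem, states attracted to $C_1$ are dense, which proves (c). ∎

## 6. Frequency analysis of the limit cycles

The true cycles satisfy harmonic balance up to errors that do not depend on the order, poles, gain or delay.

**Theorem 4:** Under Assumption 1, the frequency $\omega_l$ and peak amplitude $M_l$ of each cycle satisfy

$$|\Psi(\omega_l)-(2l-1)\pi|\le\arcsin\frac{1-\alpha}{1+\alpha},\qquad \frac12\le\frac{M_l^{1-\alpha}}{|G(i\omega_l)|}\le2.\tag{19}$$

**Proof:** The first bound is (10). For the second, we show that every arc satisfies

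$$\Big|\int_0^\pi f(t)e^{it}dt\Big|\ge\tfrac12\|f\|_1.\tag{20}$$

Translate its start to zero, and let $m$ be a mode. Then $f$ is a positive mixture of indicators of intervals with one endpoint $m$.

On $[0,\pi]$, the function $q(t)=\cos(t-(\pi+m)/3)-\frac12$ is nonnegative exactly on an interval containing $m$. Its integral from $0$ to $m$ is

$$2\sin(m/2)\cos(\pi/3-m/6)-m/2.$$

The first term divided by $m$ is log-concave on $[0,\pi]$, with endpoint values $1/2$ and $\sqrt3/\pi$. So this integral is nonnegative, and by reflection so is the integral from $m$ to $\pi$. Hence the integral of $q$ over every interval in the mixture is nonnegative, which proves (20).

The first harmonic of the response to $u$ has modulus $\prod_j|i+b_j|^{-1}$ times that of $u$. Thus (14) and (20) give the lower amplitude bound.

By (3) and Lemma 2(a), the antiperiodic kernel of $R_{b_1}\cdots R_{b_n}$ is an arc. By (20), its $L^1$ norm is at most $2\prod_j|i+b_j|^{-1}$. Therefore $M_l\le2|G(i\omega_l)|M_l^\alpha$. ∎

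**Remark 2:** The constants in (19) are not claimed to be sharp. For a given plant, (11) determines the exact phase to within $\pi/m$ after $m$ iterations from any arc.

## 7. Examples

**Example 1:** Consider tracking of a constant $v$ through a lagging actuator:

$$\dot x=u,\qquad(1+\mu D)^2u=-k_1|x-v|^\alpha\operatorname{sgn}(x-v),\qquad k_1>0,\quad0<\alpha<1.$$

For $\mu=0$, the error vanishes in finite time. For every $\mu>0$, there is exactly one limit cycle, and almost every solution converges to it. Rescaling shows that its amplitude is $c_\alpha(k_1\mu)^{1/(1-\alpha)}$, with $c_\alpha>0$.

Harmonic balance predicts $\mu\omega=1$, and (19) gives $\sqrt\alpha\le\mu\omega\le1/\sqrt\alpha$. With a single actuator lag and no delay, every solution converges to zero. Any positive delay restores chattering.

**Example 2:** Let a relay control the process $Ke^{-\theta s}/\prod_{j=1}^n(1+\mu_js)$, where $n\ge2$ and $K,\theta,\mu_j>0$. Every positive initial state, and every initial state outside a meagre set, leads to the same stable symmetric oscillation. For the delay-free process $1/(s+1)^n$, the number of limit cycles is exactly $\lfloor(n+1)/4\rfloor$.

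## 8. Conclusion

For one power-law element in feedback with real stable lags, a delay and at most one integrator, the describing function gives the exact number of limit cycles. Every solution converges to the origin or to one of them. Whenever a cycle is predicted, the slowest one is the generic behavior, so continuity of the power law does not remove chattering. Plants with zeros or complex poles, and loops with two parallel power laws, remain to be studied.
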